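# DERIVATIVE-FREE METHODS FOR CONVEX CONSTRAINED EQUATIONS UNDER A POINTWISE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov methods solve a linear monotone system of condition number $\kappa$ in $O(\kappa)$ steps per digit, and in $O(\sqrt\kappa)$ steps if it is symmetric. We determine both exponents for nonlinear monotone equations with a unique zero when each Jacobian separately has condition number at most $\kappa$. No Lipschitz or strong monotonicity constant is assumed. Given $\kappa$ and a bound on the initial error, a derivative-free projection method reduces that bound by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ evaluations. This is optimal among deterministic methods in high dimension. For symmetric Jacobians the optimal deterministic exponent in high dimension is $3/4$, not $1/2$, when cost is counted in exact searches over subspaces of bounded dimension. The lower bound also holds for ordinary evaluations.

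**MSC:** 47H05; 65H10; 65K15; 90C60

**Keywords:** Monotone equations, Projection method, Conjugate gradient method, Condition number, Lower complexity bounds

## 1. Introduction

Conjugate gradient (CG) methods need little storage, and on symmetric linear systems their cost grows only like the square root of the condition number. Much work has therefore gone into carrying them over to the problem
$$F(x)=0,\quad x\in C, \tag{1.1}$$
where $C\subset R^n$ is closed and convex and $F:R^n\to R^n$ is monotone.

Ibrahim et al. [1] combined the RMIL direction [2] with the projection step of Solodov and Svaiter [3]. They state a linear rate under Lipschitz continuity and the local error bound $\gamma\,\mathrm{dist}(x,C^*)\le\|F(x)\|^2$, where $C^*$ is the solution set. For $\gamma>0$ these hypotheses conflict near the boundary of $C^*$, since the first gives $\|F(x)\|\le L\,\mathrm{dist}(x,C^*)$.

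The error bound alone does hold for $F(x)=x/\|x\|^{1/2}$. This mapping is neither Lipschitz nor strongly monotone, yet each of its Jacobians has condition number at most 2. This raises the question studied here: *if every linearization of (1.1) can be solved at a certain rate, can (1.1) itself?*

For $\kappa\ge1$ consider the closed convex cone of matrices
$$\mathcal M_\kappa=\{A:\ v^TAv\ge\kappa^{-1}\|A\|\|v\|^2\ \text{ for all }v\}.$$
For nonzero $A\in\mathcal M_\kappa$, GMRES needs $O(\kappa)$ steps per digit [4], and CG needs $O(\sqrt\kappa)$ if $A$ is symmetric. See [5, 6] for lower bounds. We assume only that $F'(x)\in\mathcal M_\kappa$, so the size of $F'(x)$ may vary without bound.

The classical nonlinear bounds are $O(L/\mu)$ steps per digit [7] and, for gradients, $O(\sqrt{L/\mu})$ [8]. Here $L$ and $\mu$ are global Lipschitz and strong monotonicity constants, and in our class $L/\mu$ may be infinite. Refinements based on Jacobian spectra are local [9]. Those based on a splitting [10] or on $(L_0,L_1)$-Lipschitz continuity [11] again use global constants.

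The closest setting is that of the $\delta$-monotone mappings of Kovalev [12] and their convex potentials [13]. Our mappings are $\delta$-monotone with $\delta=1/\kappa$, and with $\delta=1/\sqrt\kappa$ in the symmetric case. Normalized residual steps then give $O(\kappa^2)$ and $O(\kappa)$ steps per digit. We know of no better earlier bounds. The optimal exponents of $\kappa$ turn out to be as follows.

| Jacobians | Linear problems | Bound from $\delta$-monotonicity | This paper |
|---|---|---|---|
| general | $1$ | $2$ | $1$ (Theorems 3.3 and 5.2) |
| symmetric | $1/2$ | $1$ | $3/4$ (Theorems 4.4 and 5.5) |

Optimality refers to deterministic methods in high dimension. The upper bound in the first row counts evaluations of $F$. The one in the second row counts idealized subspace searches, defined in Section 2. Thus the GMRES rate survives nonlinearity, while no deterministic method retains the CG rate on this class, whatever its conjugate parameter or line search.

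Section 2 states the assumptions and the algorithm, and Section 3 proves its rate. Section 4 treats symmetric Jacobians. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Algorithm

Norms are Euclidean, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. Inequalities for Hessians are meant in the sense of distributions.

**Assumption 2.1.** $F$ is continuous and has a locally integrable weak Jacobian with $F'(x)\in\mathcal M_\kappa$ for almost every $x\in R^n$.

**Assumption 2.2.** $F$ has exactly one zero $x^*$, and $x^*\in C$. We are given $\kappa$, a point $x_0\in C$ and a positive number $R\ge\|x_0-x^*\|$.

Assumption 2.1 is preserved by sums, translations and mollification, and it implies monotonicity. For example, it holds for
$$F(x)=Ax-b+\sum_i w_i\|x-a_i\|^{q_i-1}(x-a_i),\qquad A\in\mathcal M_\kappa,\quad w_i\ge0,\quad \kappa^{-1}\le q_i\le\kappa .$$

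An *$\varepsilon$-solution* is a point $x\in C$ with $\|x-x^*\|\le\varepsilon R$. In a *round of dimension $D$*, a method names an affine subspace of dimension at most $D$ and learns $F$ on all of it. An evaluation is a round of dimension 0, and an exact line search is a round of dimension 1.

The algorithm uses a normalized extragradient trial point, as in [14, 15]. If the residual keeps roughly its direction, it takes the projection step of [3]. Otherwise it takes a second residual step from the trial point.

**Algorithm 2.3.**

**Input.** $x_0$, $\kappa$ and $R_0=R$. Set $k=0$.

**Step 0.** If $F(x_k)=0$, stop. Otherwise set
$$h_k=\frac{R_k}{12\sqrt\kappa},\qquad d_k=-\frac{F(x_k)}{\|F(x_k)\|},\qquad z_k=x_k+h_kd_k .$$

**Step 1.** If $F(z_k)=0$, stop. Otherwise set $w_k=F(z_k)/\|F(z_k)\|$ and $\theta_k=-w_k^Td_k$.

**Step 2.** With $P_C$ the projection onto $C$, set
$$x_{k+1}=\begin{cases}P_C[x_k-\theta_kh_kw_k],&\theta_k\ge3/5,\\ P_C[z_k-h_kw_k],&\theta_k<3/5.\end{cases}$$

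**Step 3.** Set $R_{k+1}=R_k\sqrt{1-1/(400\kappa)}$, increase $k$ by one and go to Step 0.

Each iteration uses two evaluations, one projection and $O(n)$ storage.

## 3. Convergence Analysis

The variation of $F$ along a segment can be $\kappa$ times that of its tangential component. The first lemma shows that the nonlinear part of this variation carries only a factor $\sqrt\kappa$.

**Lemma 3.1.** *Under Assumption 2.1, let $a\ne b$ and $\rho(a,b)=(F(b)-F(a))^T(b-a)/\|b-a\|$. Then*
$$\Big\|\frac{F(a)+F(b)}2-\int_0^1F(a+t(b-a))\,dt\Big\|\le\frac{\sqrt\kappa}2\,\rho(a,b). \tag{3.1}$$

*Proof.* By mollification we may assume that $F$ is smooth. Write $b-a=2re$ with $\|e\|=1$ and $r>0$, and let $w$ be any unit vector. Put
$$X(s,t)=\tfrac12(a+b)+rse+\kappa^{-1/2}rtw,\qquad u=e^TF(X),\qquad v=\kappa^{-1/2}w^TF(X).$$
The mapping $(s,t)\mapsto(u,v)$ is monotone, and
$$v_t=\kappa^{-1}r\,w^TF'w\le r\,e^TF'e=u_s .$$
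Integrating $u_s-v_t$ over the triangle with vertices $(\pm1,0)$ and $(0,1)$ gives
$$0\le\int_0^1(u-v)(1-t,t)\,dt-\int_0^1(u+v)(t-1,t)\,dt+\int_{-1}^1v(s,0)\,ds .$$
By monotonicity along the slanted edges, the first integrand is at most $(u-v)(1,0)$ and the second is at least $(u+v)(-1,0)$. Hence
$$v(1,0)+v(-1,0)-\int_{-1}^1v(s,0)\,ds\le u(1,0)-u(-1,0)=\rho(a,b).$$
Multiply by $\sqrt\kappa/2$ and maximize over $w$. ∎

Write $E(x)=F(x)^T(x-x^*)\ge0$.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold. Suppose that every point of the segment $[x,z]$ is at distance at least $r>0$ from $x^*$, and that $\|x-z\|\le r/(2\sqrt\kappa)$. Then*
$$\|F(x)-F(z)\|\le\frac{5\sqrt\kappa}{r}\,\big(E(x)+E(z)\big). \tag{3.2}$$

*Proof.* Take $x^*=0$. By mollifying and subtracting a constant we may assume that $F$ is smooth and $F(0)=0$. Define $G(y)=8\int_0^{1/2}F(ty)\,dt$.

Let $e_0,e_1,e_2$ be the vectors inside the norm in (3.1) for the segments $[0,y]$, $[0,y/2]$, $[y/2,y]$. Then $F(y)-G(y)=4e_0+2e_1-2e_2$. Since $\rho(0,y/2)+\rho(y/2,y)=\rho(0,y)=E(y)/\|y\|$, we get
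$$\|F(y)-G(y)\|\le3\sqrt\kappa\,E(y)/\|y\|. \tag{3.3}$$
By Assumption 2.1,
$$\|G'(y)\|\le4\int_0^{1/2}\|F'(ty)\|\,dt\le\frac{4\kappa}{\|y\|^2}F(y/2)^Ty .$$

Let $y=\lambda x+(1-\lambda)z$ with $\lambda\in[0,1]$. Add the monotonicity inequalities for the pairs $(x,y/2)$ and $(z,y/2)$ with weights $\lambda$ and $1-\lambda$. This gives
$$F(y/2)^Ty\le\lambda E(x)+(1-\lambda)E(z)+\lambda(1-\lambda)(F(x)-F(z))^T(x-z).$$
Put $h=\|x-z\|$, $\Sigma=E(x)+E(z)$ and $V=\|F(x)-F(z)\|$. Integration in $\lambda$ yields
$$\|G(x)-G(z)\|\le\frac{4\kappa h}{r^2}\Big(\frac\Sigma2+\frac{hV}6\Big)\le\frac{\sqrt\kappa\,\Sigma}r+\frac V6 .$$
With (3.3) we obtain $V\le4\sqrt\kappa\,\Sigma/r+V/6$, which implies (3.2). ∎

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, Algorithm 2.3 either stops at $x^*$ or satisfies*
$$\|x_k-x^*\|\le R\Big(1-\frac1{400\kappa}\Big)^{k/2}\quad\text{for all }k .$$
*It finds an $\varepsilon$-solution with at most $2\lceil800\kappa\ln(1/\varepsilon)\rceil$ evaluations of $F$.*

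*Proof.* Assume $\|x_k-x^*\|\le R_k$. Note that $R_{k+1}^2=R_k^2-\frac9{25}h_k^2$, and that $P_C$ does not increase the distance to $x^*$.

Suppose $\theta_k\ge3/5$. Monotonicity gives $w_k^T(x_k-x^*)\ge\theta_kh_k$. Therefore $\|x_{k+1}-x^*\|^2\le R_k^2-\theta_k^2h_k^2\le R_{k+1}^2$.

Suppose $\theta_k<3/5$. If $\|x_k-x^*\|\le R_k-3h_k$, then $\|x_{k+1}-x^*\|\le R_k-h_k\le R_{k+1}$. Otherwise Lemma 3.2 applies to $[x_k,z_k]$ with $r=2R_k/3=8\sqrt\kappa\,h_k$. The bound on $\theta_k$ gives
$$\|F(x_k)-F(z_k)\|\ge\tfrac45\max\{\|F(x_k)\|,\|F(z_k)\|\}.$$
Hence
$$m_k:=\frac{E(x_k)}{\|F(x_k)\|}+\frac{E(z_k)}{\|F(z_k)\|}\ge\frac{4r}{25\sqrt\kappa}=\frac{32}{25}h_k .$$
Expanding the two steps of length $h_k$, we obtain
$$\|x_{k+1}-x^*\|^2\le R_k^2-2h_km_k+2h_k^2\le R_k^2-\tfrac{14}{25}h_k^2\le R_{k+1}^2 .$$
The result follows by induction. ∎

## 4. Symmetric Jacobians

Call a convex function $g$ on a Euclidean space *$\kappa$-round* if $\partial_a^2g\le\kappa\,\partial_b^2g$ for all unit vectors $a,b$. This property is preserved by sums, mollification and locally uniform limits.

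If Assumptions 2.1 and 2.2 hold and $F'$ is symmetric, then $F=\nabla f$ with $f$ $\kappa$-round and $f(x^*)=0$. Enlarging each subspace to contain $x_0$ reveals $f-f(x_0)$ on it by integration. So we may use differences of function values.

The method has two phases. Normalized gradient steps first bring $f$ within $O(\kappa^{1/4})$ halvings of the required level. Each halving then costs about $\sqrt\kappa$ rounds.

**Lemma 4.1.** *Let $g\ge0$ be $\kappa$-round and let $g(u\pm b)\le\ell$.*

1. *If $\sqrt\kappa\|a\|\le\|b\|$, then $g(u+a)\le g(u+b)+g(u-b)$.*
2. *If $k\ge0$ is an integer, $a\perp b$ and $\|a\|\le\frac14\sqrt{k/\kappa}\,\|b\|$, then $g(u+a)\le2^k\ell$.*

*Proof.* For part 1 we may assume $g$ smooth. Then $g(u+b)+g(u-b)-g(u+a)-g(u-a)$ is the mean, over the parallelogram with these four vertices, of
$$(b+a)^T\nabla^2g\,(b-a)=b^T\nabla^2g\,b-a^T\nabla^2g\,a\ge0 .$$

For part 2 take $\|b\|=1$ and a unit vector $w\perp b$. Put $t_k=\frac14\sqrt{k/\kappa}$ and
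$$\Gamma_k(z)=u+zb+t_k(1-z^2)w,\qquad |z|\le1 .$$
We have $g\le\ell$ on $\Gamma_0$. Let $\theta=(k+1)^{-1/2}$. The chord joining the two points $\Gamma_k(z\pm\theta(1-|z|))$ has half-length at least $\theta(1-|z|)$. The distance from its midpoint to $\Gamma_{k+1}(z)$ is
$$(t_{k+1}-t_k)(1-z^2)+t_k\theta^2(1-|z|)^2\le\frac{3\theta(1-|z|)}{4\sqrt\kappa}.$$
By part 1, $\max_{\Gamma_{k+1}}g\le2\max_{\Gamma_k}g$. Take $z=0$ and use convexity. ∎

In dimension at least two, part 2 shows that doubling the radius of a ball multiplies the maximum of $g$ on it by at most $2^{\lceil64\kappa\rceil}$. Thus round functions that are bounded below grow polynomially.

The next lemma produces smoothness by integrating out two variables. For a two-dimensional linear subspace $\Pi$ and $\tau>0$, define on $\Pi^\perp$
$$\underline g(y)=\min_{\xi\in\Pi}g(y+\xi),\qquad \bar g(y)=-\tau\ln\Big(\frac1{2\pi\tau}\int_\Pi e^{-g(y+\xi)/\tau}d\xi\Big).$$
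A round of dimension $D$ for $\nabla\bar g$ is obtained from a round of dimension $D+2$ for $\nabla g$.

**Lemma 4.2.** *Let $g$ be $\kappa$-round with $\nabla^2g\succeq I$, in dimension at least three. Then $\bar g\ge\underline g$, the function $\bar g$ is $\kappa$-round, and*
$$I\preceq\nabla^2\bar g\preceq\kappa\,e^{(\bar g-\underline g)/\tau}I. \tag{4.1}$$
*If also $\nabla^2g\preceq Me^{g}I$ and $\tau\le1/2$, then $\nabla^2\bar g\preceq4Me^{\bar g}I$.*

*Proof.* Strong convexity and the Gaussian integral give $\bar g\ge\underline g$. Roundness and (4.1) pass to limits, so for these claims we may mollify $g$. Polynomial growth then justifies differentiation under the integral.

Let $\mathbb E$ be the expectation for the density proportional to $e^{-g/\tau}$ on $y+\Pi$. Let $s\ge1$ be the smallest eigenvalue of $H=\nabla^2g$. For a unit vector $v\in\Pi^\perp$,
$$v^T\nabla^2\bar g\,v=\mathbb E[v^THv]-\tau^{-1}\mathrm{Var}(v^T\nabla g). \tag{4.2}$$
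This is at most $\kappa\,\mathbb E s$.

The Brascamp–Lieb inequality [16] states that $\mathrm{Var}\,\varphi\le\mathbb E[\nabla\varphi^T(\nabla^2U)^{-1}\nabla\varphi]$ for a density proportional to $e^{-U}$ with $\nabla^2U\succ0$. It shows that (4.2) is at least
$$\mathbb E\min_{\xi\in\Pi}(v+\xi)^TH(v+\xi)\ge\mathbb Es .$$
So $\bar g$ is $\kappa$-round and $\nabla^2\bar g\succeq I$.

On a level curve of $g$ in $y+\Pi$, the tangential second derivative of $g$ equals the curvature times $\|\nabla_\Pi g\|$, and it is at least $s$. Each level curve has total curvature $2\pi$. By the coarea formula,
$$\int_{y+\Pi}s\,e^{-g/\tau}\le2\pi\int_{\underline g}^\infty e^{-t/\tau}dt=2\pi\tau e^{-\underline g/\tau}.$$
Hence $\mathbb Es\le e^{(\bar g-\underline g)/\tau}$, which proves (4.1).

Under the additional hypothesis, $\nabla g$ is locally Lipschitz and $\|H\|e^{-g/\tau}$ has Gaussian decay. So (4.2) holds almost everywhere for $g$ itself. Place the origin of $y+\Pi$ at the minimizer and put $g_0=g-\underline g$. Convexity gives $g_0((1-\tau)\xi)\le(1-\tau)g_0(\xi)$, so
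$$\int e^{-(1-\tau)g_0/\tau}\le(1-\tau)^{-2}\int e^{-g_0/\tau}.$$
Thus $\mathbb Ee^g\le4e^{\underline g}\le4e^{\bar g}$, and (4.2) gives the last claim. ∎

By (4.1), $\bar g$ is smooth when $g$ is low on a large area of the plane. The next proof finds such planes recursively.

**Lemma 4.3.** *For each $\beta\in(0,1)$ there are $D$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, let $g$ be $\kappa$-round, and let a point $x$ be given with*
$$I\preceq\nabla^2g\preceq\kappa^9e^{g-g(x)}I .$$
*Then a point where $g\le\min g+1$ can be found in at most $\kappa^{1/2+\beta}$ rounds of dimension $D$.*

*Proof.* Set
$$\omega=\kappa^{\beta/2},\quad \Lambda=\kappa^{10},\quad B=20\ln\kappa,\quad k=\lceil22/\beta\rceil,\quad \eta_i=\omega^{i-k-1}\quad(0\le i\le k).$$
Then $\kappa^{-12}\le\eta_0\le\kappa^{-11}$. Take $\kappa$ so large that
$$12^k\le\kappa,\qquad (B+1)/\omega\le1/(2k),\qquad 1+\ln(8\pi\Lambda B^2)\le B .$$
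Call a pair $(g,x)$ *$i$-admissible* if $g$ is $\kappa$-round and
$$I\preceq\nabla^2g\preceq12^{k-i}\kappa^9e^{g-g(x)}I,\qquad g(x)-\min g\ge\tfrac12+\tfrac i{2k}.$$
The Hessian bounds force $g(x)-\min g\le\ln\Lambda$. We construct a procedure $\mathcal P_i$ which, for each such pair, finds a point where $g\le g(x)-\eta_i$. In dimension at most two a single round does this, so we assume dimension at least three.

For $i=0$, strong convexity gives $\|\nabla g(x)\|\ge1$. The step $-\nabla g(x)/\Lambda$ then decreases $g$ by at least $1/(2\Lambda)\ge\eta_0$.

Let $i\ge1$ and $\eta=\eta_i$. The procedure stops as soon as one of its rounds contains a point where $g\le g(x)-\eta$. Suppose this has not yet happened.

*A triangle of low values.* We have $\nabla^2g\preceq e\Lambda I$ wherever $g\le g(x)+1$. This gives the following fact.

> $(*)$ If $z$ minimizes $g$ on a plane and $g(z)\le g(x)$, then $g\le g(z)+\eta$ on the disc of radius $\sqrt{\eta/(2\Lambda)}$ about $z$ in that plane.

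Minimize $g$ on any plane through $x$, obtaining $x'$. We maintain a triangle with vertex $x'$ and area $a\ge\eta/(4\Lambda)$ on which $g\le g(x)+B\eta$. Fact $(*)$ provides the first one. We now show how to double its area.

Write the plane of the triangle as $y_0+\Pi$ with $y_0\in\Pi^\perp$, and form $\bar g$ with $\tau=\eta$. Shrinking the triangle towards $x'$ by the factor $1/B$ gives area $a/B^2$ on which $g\le g(x)+\eta$. Hence
$$\bar g(y_0)\le g(x)+\eta+\eta\ln(2\pi\eta B^2/a)\le g(x)+B\eta. \tag{4.3}$$
At points where $\bar g\le\bar g(y_0)$ and $\underline g\ge g(x)-\eta$, the upper bound in (4.1) is therefore less than
$$L=50\kappa\eta B^2/a .$$

*Accelerated steps.* Apply to $\bar g$ the accelerated method with line search [17]. Set $v_0=y_0$ and $T=\lceil30B\sqrt{\omega\kappa}\rceil$. For $0\le j<T$ let
$$z_j=\operatorname*{argmin}_{[y_j,v_j]}\bar g,\qquad y_{j+1}=z_j-\frac{\nabla\bar g(z_j)}L,\qquad v_{j+1}=v_j-\frac{j+1}{2L}\nabla\bar g(z_j).$$
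Spend a round on each segment $[z_j,y_{j+1}]$ as well. Since the procedure has not stopped, $\underline g>g(x)-\eta$ there. The descent lemma on the sublevel set gives
$$\bar g(y_{j+1})\le\bar g(z_j)-\|\nabla\bar g(z_j)\|^2/(2L).$$
The line search gives $\bar g(z_j)\le\bar g(y_j)$ and $\nabla\bar g(z_j)^T(v_j-z_j)\ge0$. By these inequalities and convexity,
$$\frac{j(j+1)}{4L}\big(\bar g(y_j)-\bar g(u)\big)+\frac12\|v_j-u\|^2$$
is nonincreasing in $j$ for every $u$. Therefore
$$\bar g(y_T)-\bar g(u)\le2L\|u-y_0\|^2/T^2. \tag{4.4}$$

*The recursive call.* The pair $(\bar g,y_T)$ is $(i-1)$-admissible. Its Hessian bounds follow from Lemma 4.2, because $\bar g(y_T)\le g(x)+1$ and $4e<12$. For the gap, note that $\bar g(y_T)\ge\underline g(y_T)>g(x)-\eta$. Fact $(*)$ at the minimizer of $g$ gives
$$\min\bar g\le\min g+\eta+\eta\ln(4\Lambda)\le\min g+B\eta .$$
So the gap has decreased by at most $(B+1)\eta\le1/(2k)$.

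Thus $\mathcal P_{i-1}$ returns $u$ with $\bar g(u)\le\bar g(y_T)-\eta/\omega$. By (4.4), $\|u-y_0\|\ge3\sqrt a$. Let $u'$ minimize $g$ on $u+\Pi$. Then $g(u')\le\bar g(u)\le g(x)+B\eta$ by (4.3). One side of the triangle at $x'$ has length at least $\sqrt{2a}$. Together with $u'$ it spans a triangle of area greater than $2a$, as required.

*Counting.* By strong convexity all these triangles have area $O(\ln\kappa)$. So $\mathcal P_i$ stops after $O(\ln\kappa)$ doublings. Its number of rounds $t_i$ satisfies $t_i\lesssim(t_{i-1}+T)\ln\kappa$. The dimension of the rounds grows by two per level, so it is $O(k)$.

Finally, apply $\mathcal P_k$ repeatedly, $\lceil\omega\ln\Lambda\rceil$ times. Start each call from the best point so far and cut it off at its budget. While the gap exceeds 1 the pair is $k$-admissible, and the call gains $1/\omega$. The total is $O_\beta\big(\omega^{3/2}\sqrt\kappa\,(\ln\kappa)^{k+2}\big)$ rounds, which is at most $\kappa^{1/2+\beta}$ for large $\kappa$. ∎

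**Theorem 4.4.** *For each $\beta\in(0,1)$ there are constants $D_\beta$, $c_\beta$ and a deterministic method with the following property. If Assumptions 2.1 and 2.2 hold and $F'$ is symmetric almost everywhere, it finds an $\varepsilon$-solution in at most*
$$c_\beta\,\kappa^{3/4+\beta}\lceil\log_2(1/\varepsilon)\rceil$$
*rounds of dimension $D_\beta$.*

*Proof.* We may assume that $n\ge3$ and, since $\mathcal M_\kappa$ increases with $\kappa$, that $\kappa$ is large. Normalize $x_0=0$ and $R=1$. It suffices to find a point within $1/2$ of $x^*$, since we can then repeat and finally project onto $C$.

Let $\ell>0$ be the minimum of $f$ on the sphere $\|x-x^*\|=1/2$, attained at $\hat x$. By convexity, any point with $f<\ell$ will do. Put $u=(x^*+\hat x)/2$.

*First phase.* Let $N=\lceil\kappa^{3/4}\rceil$ and $h=N^{-1/2}$. Lemma 4.1(2) with $b=\hat x-u$, together with convexity, gives $f\le2^{O(\kappa^{1/4})}\ell$ on the ball of radius $4h$ about $u$.

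Fix a unit vector $e$ and put $\tilde f(y)=f(y+he)+f(y-he)$. From $y_0=0$ take $N$ normalized gradient steps [8] of length $h$ for $\tilde f$, projected onto the ball $\|y\|\le2$. Stop if the gradient vanishes. With $n_j$ the unit gradient at $y_j$,
$$\|y_{j+1}-u\|^2\le\|y_j-u\|^2-2h\,n_j^T(y_j-u)+h^2 .$$
Summing shows that some $j$ has $n_j^T(y_j-u)\le3h$, and then $\tilde f(y_j)\le\tilde f(u+3hn_j)$. So the best iterate $y$ satisfies
$$0<\tilde f(y)\le2^{O(\kappa^{1/4})}\ell .$$
By Lemma 4.1(1), $f\le\tilde f(y)$ on the ball of radius $1/\kappa$ about $y$. Hence $\|F(y)\|\le\kappa\tilde f(y)$. Also $f(y)\le3\|F(y)\|$. The computable number $\tau_0=\tilde f(y)-2f(y)+6\|F(y)\|$ therefore satisfies
$$\tilde f(y)\le\tau_0\le7\kappa\tilde f(y).$$

*Second phase.* We lower a temperature, as in simulated annealing [18]. Fix a two-dimensional subspace $\Pi$ and define on $\Pi^\perp$
$$G_\tau(z)=-\ln\Big(\frac1{2\pi}\int_{z+\Pi}e^{-f(x)/\tau-\|x\|^2/2}\,dx\Big).$$
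By Lemma 4.2, $G_\tau$ is $\kappa$-round, and
$$I\preceq\nabla^2G_\tau\preceq\kappa e^{G_\tau}I,\qquad \min_{z+\Pi}f\le\tau G_\tau(z).$$
The Cauchy–Schwarz inequality gives $G_{\tau/2}\le2G_\tau$.

Suppose $f\le\tau$ on a ball of radius at least $\kappa^{-3/2}/4$ inside $\|x\|\le3$. Integrating over its central disc shows that $G_\tau\le4\ln\kappa-1$ at the projection of its centre. This applies to $\tau_0$ and the projection $z_0$ of $y$.

It also gives $\min G_\tau\le4\ln\kappa-1$ whenever $\tau\ge\ell/\kappa$. Indeed, Lemma 4.1(1) gives $f\le\ell$ on the ball of radius $1/(4\sqrt\kappa)$ about $u$, and we may shrink this ball towards $x^*$ by the factor $1/\kappa$.

Put $\tau_i=2^{-i}\tau_0$. Obtain $z_i$ by running the method of Lemma 4.3 on $G_{\tau_i}$ from $z_{i-1}$, cut off at its budget. As long as $\tau_i\ge\ell/\kappa$, induction gives $G_{\tau_i}(z_{i-1})\le8\ln\kappa$. So the lemma applies and $G_{\tau_i}(z_i)\le4\ln\kappa$.

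The first $i$ with $\tau_i<2\ell/\kappa$ is $O(\kappa^{1/4})$. For this $i$,
$$\min_{z_i+\Pi}f\le8\ell\,\kappa^{-1}\ln\kappa<\ell .$$
We run $O(\kappa^{1/4})$ values of $i$ and return the best point on the planes $z_i+\Pi$. Both phases together take $O(\kappa^{3/4+\beta})$ rounds. ∎

## 5. Worst-Case Problems

In this section $C=R^n$, $x_0=0$ and $R=\|x^*\|$. Write $x=(x^{(0)},x_1,\dots,x_M)$ with $x^{(0)}\in R^{n-M}$.

Call $F$ a *chain* if it commutes with orthogonal transformations of $x^{(0)}$ and, for each $1\le k\le M$,
$$x_k=\dots=x_M=0\quad\Longrightarrow\quad F_{k+1}(x)=\dots=F_M(x)=0 .$$
The following is the resisting oracle argument of [5].

**Lemma 5.1.** *Let $F$ be a chain, $T<M$ and $n\ge M+(T+1)(D+1)$. For each deterministic method using $T$ rounds of dimension $D$, there is an orthogonal $U$ such that its error on $UF(U^T\cdot)$ is at least $(\sum_{k>T}|x_k^*|^2)^{1/2}$.*

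*Proof.* Let $v_1,\dots,v_M$ be the last $M$ columns of $U$. Choose $v_k$ after the $k$th subspace is named, orthogonal to all subspaces named so far and to the earlier $v_i$. By the chain property, the answer in round $k$ depends only on $v_1,\dots,v_k$. Choose $v_{T+1},\dots,v_M$ orthogonal to the output as well. ∎

**Problem 1.** This is the standard shift example. For $\kappa>1$ let $q=(\kappa-1)/(\kappa+1)$ and
$$F(x)=(x^{(0)},\ x_1-1,\ x_2-qx_1,\ \dots,\ x_M-qx_{M-1}).$$

**Theorem 5.2.** *Fix $\kappa>1$, $\varepsilon\in(0,1)$ and $D$. For all large $n$, a deterministic method needs at least $\frac{\kappa-1}2\ln(1/\varepsilon)$ rounds of dimension $D$ to guarantee an $\varepsilon$-solution under Assumptions 2.1 and 2.2.*

*Proof.* Problem 1 is a chain with $F'\in\mathcal M_\kappa$ and $x_k^*=q^{k-1}$. The relative error in Lemma 5.1 tends to $q^T$ as $M\to\infty$, and $\ln(1/q)\le2/(\kappa-1)$. ∎

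**Problem 2.** The idea is to join many chains of length about $\sqrt\kappa$. Each is hidden behind the previous one and has a much smaller scale. Each is a smoothed maximum, as in [19], but its smoothing increases with the later variables.

Let $p$ be a large integer, let $S\ge1$ be an integer, and put
$$J=Sp,\qquad K=40p\ln p,\qquad W=p^{17},\qquad \delta=p^{-16}.$$
Split the $M=Sp^3$ chain coordinates into blocks $x^{(1)},\dots,x^{(J)}\in R^{p^2}$. Let $r_j=p^{-2(\lceil j/p\rceil-1)}$. Define $x^*$ by $x^{*(0)}=0$, with every entry of $x^{*(j)}$ equal to $r_jp^{-3/2}$.

For a fixed $1\le j\le J$ use the scaled variables
$$a=(x^{(l)}-x^{*(l)})_{0\le l<j}/r_j,\qquad b=x^{(j)}/r_j,\qquad c=(x^{(l)})_{l>j}/r_j,$$
and set
$$q=p\|a\|^2+p\|b\|^2+\|c\|^2,\qquad \sigma=\sqrt{\|c\|^2+p^{-2}}-p^{-1},\qquad \lambda=p^{-2}+\sigma .$$
With $\nu$ ranging over probability vectors in $R^{p^2}$, define
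$$Q=\max_\nu\Big\{\frac\lambda2(1-\|\nu\|^2)-\sum_k\nu_k\Big(10p^{3/2}b_k+\frac k{p^2}\Big)\Big\},\qquad h_j=2+Q+q+\sigma .$$
Let $\phi$ be the convex function with $\phi(-1)=0$ and $\phi'(t)=\min\{e^{Kt},1\}$. Put
$$f_j=W^{-j}r_j^2\,\phi(h_j)\quad(1\le j\le J),\qquad f_{J+1}=W^{-J-1}\|x-x^*\|^2 .$$

Choose a smooth convex $\psi$ with $\psi=0$ on $(-\infty,\delta]$, $\psi'=1$ on $[2\delta,\infty)$ and $\psi''\le2/\delta$. For $x\ne x^*$ let $f(x)>0$ be the unique solution of
$$\sum_{j=1}^{J+1}\psi(u_j)=1,\qquad u_j=f_j(x)/f(x). \tag{5.1}$$
Set $f(x^*)=0$ and $F=\nabla f$. Note that $u_j\le2$. We call $j$ *active* if $u_j\ge\delta$.

**Lemma 5.3.** *For large $p$, Problem 2 has a locally Lipschitz mapping $F$ with unique zero $x^*$. It satisfies Assumption 2.1 with $\kappa\lesssim p^4\ln p$, uniformly in $S$ and $n$.*

*Proof.* Derivatives of $h_j$ are taken in the scaled variables. Write $d=\|x-x^*\|$ and $\xi=d/r_j$.

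*Size of $h_j$.* At $x^*$ we have $q\le2$, $\sigma\le1$ and $Q\le-9$, so $h_j(x^*)\le-4$. The uniform vector $\nu$ gives $Q\ge-1-10\sqrt q$, whence $q\le2h_j+98$. The partial derivatives of $Q$ in $b$ and $\lambda$ are $-10p^{3/2}\nu$ and $(1-\|\nu\|^2)/2$, with $\nu$ the maximizer. Consequently
$$\|\nabla h_j\|\lesssim p^{3/2}+\sqrt{pq}\lesssim p^{3/2}(1+\xi),\qquad \xi\le\sqrt q+2. \tag{5.2}$$
In particular $h_j+4\lesssim p^{3/2}(\xi+\xi^2)$. So whenever $h_j>-1$,
$$\xi\gtrsim p^{-3/2},\qquad \xi^2\lesssim h_j+2\lesssim p^3\xi^2,\qquad \|\nabla h_j\|\lesssim p^3\xi. \tag{5.3}$$

*Conditioning of $f_j$.* The function $Q$ is convex in $(b,c)$, being a maximum of convex functions. Adding the optimality conditions for two parameter pairs gives
$$\lambda\|\nu-\nu'\|\le10p^{3/2}\|b-b'\|+|\lambda-\lambda'| .$$
Since $\|\nabla\sigma\|\le1$ and $\|\nabla^2\sigma\|\le p$, it follows that $\|\nabla^2h_j\|\lesssim p^3/\lambda+p$. There are two cases.

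- If $\|c\|\le1/p$, then $\nabla_c^2\sigma\succeq(p/3)I$. So $\nabla^2h_j\succeq(p/3)I$ and $\|\nabla^2h_j\|\lesssim p^5$.
- If $\|c\|>1/p$, then $\lambda\gtrsim1/p$. So $\nabla^2h_j\succeq2I$ and $\|\nabla^2h_j\|\lesssim p^4$.

Almost everywhere,
$$\nabla^2f_j=W^{-j}\phi'(h_j)\big(\nabla^2h_j+K\,1_{\{h_j<0\}}\nabla h_j\nabla h_j^T\big).$$
Where $h_j<0$ we have $q\le98$, so $K\|\nabla h_j\|^2\lesssim p^4\ln p$ by (5.2). Hence every $\nabla^2f_j$ has condition number $O(p^4\ln p)$.

*Active indices.* By (5.3), $f_j\lesssim p^3W^{-j}d^2$ everywhere, and $f_j\gtrsim W^{-j}d^2/K$ where $h_j\ge0$.

Suppose $j\le J$ is active, so that $h_j>-1$. Let $l$ be the first index greater than $j$ with $l\equiv1\pmod p$. Either $l=J+1$, or $d/r_l=p^2\xi\gtrsim\sqrt p$, which forces $h_l\ge0$ by (5.2) and $q\le2h_l+98$. In both cases
$$f\ge f_l/2\gtrsim W^{-j-p}d^2/K. \tag{5.4}$$

This has two consequences. First, $h_j\ge-1/2$. Otherwise $f_j\lesssim p^3W^{-j}d^2e^{-K/2}$, and (5.4) gives $u_j\lesssim Kp^{3-3p}$, contradicting $u_j\ge\delta$. Second, any active $l'$ satisfies $W^{l'-j-p}\lesssim p^3K/\delta$, so $l'\le j+p+1$. Thus at most $p+2$ indices are active.

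For $t\ge-1/2$ we have $1/(t+1)\le\phi'(t)/\phi(t)\lesssim K/(t+2)$. With (5.3), every active index, including $J+1$, satisfies
$$\|\nabla\ln f_j\|\lesssim\frac{Kp^3}d,\qquad \lambda_{\min}(\nabla^2f_j)\gtrsim\frac{f_j}{p^3d^2}. \tag{5.5}$$

*Conditioning of $f$.* Put $Z=\sum_j\psi'(u_j)u_j$. Convexity of $\psi$ gives $Z\ge\sum_j\psi(u_j)=1$. By the implicit function theorem, $f$ is a smooth function of $(f_1,\dots,f_{J+1})$ for $x\neq x^*$. Near $x^*$ it is a positive multiple of $d^2$. So $F$ is locally Lipschitz. Differentiating (5.1) gives
$$Z\nabla f=\sum_j\psi'(u_j)\nabla f_j, \tag{5.6}$$
$$Z\nabla^2f=\sum_j\psi'(u_j)\nabla^2f_j+f\sum_j\psi''(u_j)\nabla u_j\nabla u_j^T. \tag{5.7}$$

The first sum in (5.7) has condition number $O(p^4\ln p)$. By (5.5) its smallest eigenvalue is $\gtrsim p^{-3}f/d^2$.

By (5.6), $\nabla\ln f$ is a convex combination of the active $\nabla\ln f_j$. Also $\nabla u_j=u_j(\nabla\ln f_j-\nabla\ln f)$, and $\psi''$ vanishes outside $[\delta,2\delta]$. So the second term in (5.7) is positive semidefinite, with norm
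$$\lesssim(p+2)\,\delta K^2p^6f/d^2\lesssim p^{-7}(\ln p)^2f/d^2 .$$
For large $p$ this is below the smallest eigenvalue of the first sum, which proves the bound on $\kappa$. Finally, $f$ is convex and positive except at $x^*$, so $x^*$ is the only zero of $F$. ∎

**Lemma 5.4.** *For large $p$, Problem 2 is a chain.*

*Proof.* The function $f$ depends on $x^{(0)}$ only through its norm. Suppose $x_k=\dots=x_M=0$, and let block $j$ contain coordinate $k$. For this block $c=0$, and the last entry of $b$ vanishes. So $Q\ge-1$ and $f_j\ge W^{-j}r_j^2(1+q)$.

For $l>j$, the blocks from $l$ onwards vanish, and the corresponding $Q$ is negative when $l\le J$. Since $p\|x^{*(i)}\|^2=r_i^2$, we get for all $j<l\le J+1$
$$W^lf_l\le3r_j^2+p\sum_{0\le i<l}\|x^{(i)}-x^{*(i)}\|^2\le r_j^2(l-j+4)(1+q).$$
Hence $u_l\le5u_j/W\le10/W<\delta$, and $f_l$ does not appear in (5.6).

For $l<j$, the function $f_l$ depends on the blocks after $l$ only through their joint norm. Its gradient therefore vanishes in coordinates $k,\dots,M$.

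For $l=j$ we have $\lambda=p^{-2}$, and the maximizer is $\nu_i=\max\{0,\ t-10p^{7/2}b_i-i\}$ for some $t$. If $b_i=b_{i'}=0$ with $i<i'$, then $\nu_{i'}>0$ would give $\nu_i>1$. So $\nabla f_j$ vanishes beyond coordinate $k$. The claim now follows from (5.6). ∎

**Theorem 5.5.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Fix $\kappa\ge\kappa_0$, $\varepsilon\in(0,1/2]$ and $D$. For all large $n$, a deterministic method needs at least*
$$c_0\,\frac{\kappa^{3/4}}{(\ln\kappa)^{7/4}}\,\ln\frac1\varepsilon$$
*rounds of dimension $D$ to guarantee an $\varepsilon$-solution for all locally Lipschitz $F$ with symmetric Jacobians that satisfy Assumptions 2.1 and 2.2.*

*Proof.* By Lemma 5.3 we may take $p$ of order $(\kappa/\ln\kappa)^{1/4}$. Let $S$ be the largest integer with $p^{-2(S-1)}\ge2\varepsilon$. Then $S\ge1$ and $\ln(1/\varepsilon)\le3S\ln p$.

Suppose a method uses $T\le Sp^3/2$ rounds. At least half of the last $p^3$ chain coordinates have index greater than $T$. By Lemmas 5.1 and 5.4, its error on a rotation of Problem 2 is at least $r_J/\sqrt2\ge\sqrt2\,\varepsilon$. Since $R=\|x^*\|<\sqrt2$, the output is not an $\varepsilon$-solution. So more than
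$$\frac{Sp^3}2\ge\frac{p^3\ln(1/\varepsilon)}{6\ln p}$$
rounds are needed. ∎

## 6. Conclusion

A bound $\kappa$ on the condition number of each Jacobian is enough to solve (1.1) at the optimal rate $O(\kappa\ln(1/\varepsilon))$, with two evaluations per iteration and linear storage. For symmetric Jacobians the optimal deterministic exponent in high dimension is $3/4$ when rounds of bounded dimension are counted. The square root law of linear CG therefore fails on this class.

Theorem 4.4 is a bound on information, not a practical algorithm, because its method integrates and minimizes exactly over low-dimensional subspaces. If single evaluations are counted, our results only place the symmetric exponent between $3/4$ and $1$. The lower bounds have not been proved for randomized methods.
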